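# Key-Term Spanners for Conversational Dueling Bandits Have Size $S^{d/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational recommenders learn a user's taste by asking her to compare key-terms. The ConDuel algorithm of Yang et al. takes all its questions from a barycentric spanner, a set of $d$ key-terms fixed before the user arrives. With a logistic link and preference vectors of norm up to $S$, its guarantee carries a factor exponential in $S$. We determine how far this can be improved by keeping more key-terms. Fix the dimension $d$, and consider the users whom the full key-term set serves well. In the worst case, the best $k$ key-terms retain Fisher information $\exp(-\Theta(1+Sk^{-2/d+o(1)}))$, and the best algorithm that asks about them has long-run regret of order $\sqrt{T(1+Sk^{-2/d+o(1)})}$. Thus $S^{d/2+o(1)}$ key-terms are necessary and sufficient to remove the dependence on $S$. Sufficiency rests on a sharp incidence theorem for points and hyperplanes, which extends a planar theorem of Cohen, Pohoata and Zakharov to every dimension.

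## 1 Introduction

A conversational recommender supplements its recommendations with questions about key-terms, such as genres or product categories [22]. The vocabulary may be very large, so it is attractive to select a small part of it once and use that part for everyone. Under linear feedback, a barycentric spanner [3] of $d$ key-terms loses only a factor polynomial in $d$, and Wang et al. [20] use it for this purpose. Yang et al. [21] carry the idea over to pairwise comparisons in generalized linear models (GLMs), on the ground that the spanner holds the information of the whole key-term set.

Their regret bound has order $\kappa_1^{-1}\sqrt{dT\log T/(b\lambda_B)}$. Here $b$ is the conversation frequency, $\kappa_1$ is the smallest slope of the link, and $\lambda_B$ is the smallest eigenvalue of the second-moment matrix of spanner differences. As defined there, $\lambda_B=0$, because the differences of $d$ points span at most $d-1$ dimensions. One more key-term repairs this whenever the key-term differences span $\mathbb R^d$. The factor $1/\kappa_1$ is a deeper problem.

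Suppose that a user's attitude to price shows only when she compares one luxury category with an ordinary category. If she strongly prefers either one, she nearly always gives the same answer. The agent needs an ordinary category that she likes about as much as the luxury one, and that category changes from user to user. A fixed vocabulary must therefore contain a near-tie for everyone. We ask how large this forces it to be.

Our contributions are as follows.

- **The optimal size of a spanner.** We prove upper and lower bounds with matching exponents on the information that $k$ key-terms can retain (Theorems 2 and 3). The threshold is $k=S^{d/2+o(1)}$, the square root of the number of users in a unit net.
- **The price in regret.** The best vocabulary of size $k$ has worst-case regret of order $\sqrt{T(1+Sk^{-2/d+o(1)})}$ (Theorem 4). The lower bound applies to every algorithm, including those that choose questions adaptively.
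- **An incidence theorem.**Ource of the upper bounds is the following fact. Take $n$ points in the unit ball of $\mathbb R^{d-1}$, each with a hyperplane through it that misses all the other points by $\delta$. Then $n\le\delta^{-d/2-o(1)}$ (Theorem 1), and the exponent is sharp.

## 2 Related work

**Conversational Bandits.** Lower bounds for the linear model appear in [14, 15]. They concern the dimension and the horizon, and do not address the size of the vocabulary. The closest recent work is by Zou, Zeng and Zuo [23], who remove the worst-case slope from the confidence radius in conversational GLMs. Their algorithm ranges over all pairs of key-terms, and its regret depends on a lower bound for the Fisher information of its questions. We determine how much of that information a fixed subset can keep.

**Spanners and Coresets.** Barycentric and volumetric spanners [3, 4, 12] have size $O(d)$, since linear information does not depend on the user. Geometric kernels [1] preserve the extreme values of every projection, whereas duels also need the intermediate values. Coreset lower bounds for logistic regression [17] concern the loss of a data set rather than the best available design.

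**Incidences.** Cohen, Pohoata and Zakharov [7] proved the bound $\delta^{-3/2-o(1)}$ for points and lines in the plane. We know of no earlier proof of the hyperplane version in higher dimensions. A modular analogue with exponent $d/2+O(1)$ is known for matching-vector families [9]. We follow [7] in rescaling boxes and in using the high–low method [10].

Our new ingredient is Lemma 1. For $d\le6$, the positivity behind it is a form of an operator inequality of Chen and Siedentop [6]. Larger dimensions use a modified kernel. The number-field construction in Lemma 4 is Pohoata's planar construction [18] with more coordinates. The passage from information to regret uses the digit-by-digit instances of Li, Wang and Zhou [13] and self-play of EXP4, as in [8].

## 3 Problem Formulation

**Generalized Linear Dueling Feedback.** The key-term set $\mathcal K$ is a finite subset of the unit ball of $\mathbb R^d$, where $d\ge2$. A user is a vector $\theta$ with Euclidean norm $|\theta|\le S$. In each duel, independently, $x$ beats $x'$ with probability $\mu(\theta^\top(x-x'))$, where $\mu(t)=1/(1+e^{-t})$. We use that $\frac14e^{-|t|}\le\mu'(t)\le\min\{\frac14,e^{-|t|}\}$ and that $\log\mu'$ is 1-Lipschitz.

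This is the model of [21] with link $t\mapsto\mu(St)$ and utilities multiplied by $S$. There, key-terms are averages of unit-norm arms. That does not restrict $\mathcal K$, since every point of the ball is the midpoint of two unit vectors.

**Information of a Vocabulary.** A *vocabulary* is a subset $\mathcal B\subseteq\mathcal K$ chosen without knowledge of $\theta$. A distribution $\pi$ on $\mathcal B-\mathcal B$ has Fisher information
$$F_\theta(\pi)=\mathbb E_{z\sim\pi}\big[\mu'(\theta^\top z)zz^\top\big].$$
Every design has $\theta^\top F_\theta(\pi)\theta\le1$, and rescaling $\theta$ changes no ranking. We therefore measure errors along $\theta$ in relative terms:
$$\|v\|_\theta^2=\min_{a\in\mathbb R}\big(|v-a\theta|^2+a^2\big)=v^\top(I+\theta\theta^\top)^{-1}v .$$
The information of $\mathcal B$ for user $\theta$ is
$$\lambda_{\mathcal B}(\theta)=\max_\pi\min_{v\ne0}\frac{v^\top F_\theta(\pi)v}{\|v\|_\theta^2}.$$
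It is at most $2/d$, and it is within a factor $1+S^2$ of the best ordinary minimum eigenvalue.

No vocabulary can help a user about whom $\mathcal K$ itself says little. We fix $0<\lambda_0\le1/(1536d)$ and consider the *well-served users*
$$\Theta_{\mathcal K}=\{\theta:|\theta|\le S,\ \lambda_{\mathcal K}(\theta)\ge\lambda_0\}.$$

**Conversations and Cumulative Regret.** By round $t$, the agent may have asked $\lfloor bt\rfloor$ duels between members of $\mathcal B$, where $0<b\le1$. In round $t$ it sees a pool $\mathcal A_t$ of at most $N$ unit vectors, with $N\ge2$. The pools are fixed in advance. It selects $x_t,x_t'\in\mathcal A_t$ and observes their duel. Its regret is
$$R(T)=\sum_{t\le T}\Big(\max_{x\in\mathcal A_t}\theta^\top x-\tfrac12\theta^\top(x_t+x_t')\Big).$$
The long-run regret coefficient of the vocabulary is
$$\rho(\mathcal B)=\limsup_{T\to\infty}\ T^{-1/2}\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta_{\mathcal K},\ \text{pools}}\mathbb E R(T).$$

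Throughout, $\epsilon\in(0,1)$ is arbitrary. The positive constants $c,C$ depend only on $d$, $\epsilon$ and $\lambda_0$, and may change from line to line.

## 4 Dueling Spanners with GLM and Regret Analysis

Section 4.1 builds a good vocabulary, Section 4.2 builds a hard key-term set, and Section 4.3 turns both into regret bounds. The proofs are in the appendices.

### 4.1 Constructing the Spanner

#### 4.1.1 Points and Hyperplanes

Put $m=d-2$ and $\alpha=m/2$. A *flag* $(p_i,w_i,y_i)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ represents the point $(p_i,y_i)$ and a hyperplane through it, namely the graph of
$$\ell_i(z)=y_i+w_i^\top(z-p_i)=c_i+w_i^\top z .$$
The flag is *bounded* if $|p_i|,|w_i|,|y_i|\le1$. The height of point $j$ above hyperplane $i$ is $\sigma_{ij}=y_j-\ell_i(p_j)$.

A *$\delta$-matching* is a family of bounded flags, with numbers $h_i\ge0$, such that for all $i\ne j$,
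$$|\sigma_{ij}|\ge\delta\qquad\text{or}\qquad|\sigma_{ij}+h_i|<\frac{h_i}{m+3}.\tag{1}$$
It is *strict* if the first alternative always holds. Let $M(\delta)$ be the largest size of a $\delta$-matching.

The first lemma says that every family of flags has many near-incidences, provided close pairs are given extra weight.

**Lemma 1.** *Let $m\ge1$. For any $n$ bounded flags and any $0<\eta\le1$,*
$$\sum_{i,j}\frac{\mathbf 1(|\sigma_{ij}|\le7\eta)}{\big(\max\{|p_i-p_j|,\eta\}\max\{|w_i-w_j|,\eta\}\big)^{\alpha}}\ \ge\ c\,n^2\eta .$$

The second says that a matching has few, even at scales much larger than $\delta$.

**Lemma 2.** *Let $m\ge1$ and $s=d/2+\epsilon$. Suppose that $M(\delta')\le A\delta'^{-s}$ for all $\delta'\in[\delta,1]$. Then for $\delta\le\eta\le1$, every $\delta$-matching of size $n$ satisfies*
$$\#\{(i,j):|\sigma_{ij}|\le\eta\}\le CnA\delta^{-s}\eta^{1+\epsilon}.$$

Comparing the two closes an induction on scales.

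**Theorem 1.** *For every $d\ge2$ and $0<\delta\le1$, we have $M(\delta)\le C\delta^{-d/2-\epsilon}$.*

#### 4.1.2 Key-term Selection

A barycentric spanner supplies, in each direction, a vector whose projection is large enough. A duel also needs the projection on $\theta$ to be small enough. The next lemma controls a projection from both sides.

**Lemma 3 (two-sided spanner).** *Let $Z\subset\mathbb R^d$ be a finite set of nonzero vectors of norm at most 2, and let $0<\delta\le1$. There is $Z_0\subseteq Z$ with $|Z_0|\le C\delta^{-d/2-\epsilon}$ such that, for every $z\in Z$ and every unit vector $v$, some $z'\in Z_0$ satisfies*
$$\frac{|v^\top z|}{3d}\le|v^\top z'|\le2|v^\top z|+d\delta .$$

The vocabulary is built in three steps.

1. Partition the nonzero vectors of $\mathcal K-\mathcal K$ into $C\tau^{-d}$ cells of diameter at most $\tau$, where $\tau=\tau(d,\lambda_0)$ is a small constant.
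2. Take a two-sided spanner of each cell.
3. For each selected difference, keep two key-terms that realize it.

**Theorem 2.** *Let $k\ge C$. Every key-term set $\mathcal K$ has a vocabulary $\mathcal B$ with $|\mathcal B|\le k$ such that*
$$\lambda_{\mathcal B}(\theta)\ge\exp\big(-C(1+Sk^{-2/d+\epsilon})\big)\qquad\text{for all }\theta\in\Theta_{\mathcal K}.$$

**Remark.** The construction does not use $S$. The same vocabulary works for all norms, with $|\theta|$ in place of $S$.

### 4.2 A Hard Key-Term Set

**Lemma 4.** *For every $n\ge2$ there is a strict $\delta$-matching of size $n$ with $cn^{-2/d-\epsilon}\le\delta\le1$.*

We use the points of this matching as the ordinary categories of the introduction, and add one *anchor* as the luxury category. Hyperplane $i$ becomes a user for whom only point $i$ ties with the anchor.

**Theorem 3.** *For all $S\ge28$ and $k\ge1$ there is a key-term set $\mathcal K$ with the following property. For every vocabulary with $|\mathcal B|\le k$, some $\theta\in\Theta_{\mathcal K}$ has*
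$$\lambda_{\mathcal B}(\theta)\le\exp\big(-cSk^{-2/d-\epsilon}\big).$$
*For $d\ge3$, the statement also holds with right-hand side $\exp\big(-S(k+1)^{-2/(d-2)}/112\big)$.*

The second bound has no hidden constants. It shows that a vocabulary of fewer than $2^{d-2}$ key-terms can be left with information at most $e^{-S/448}$, while the full set has information of order $1/d$.

### 4.3 Regret Bounds

**Theorem 4.** *The vocabulary of Theorem 2 satisfies*
$$\rho(\mathcal B)\le C\sqrt{N\big(\log(2/b)+Sk^{-2/d+\epsilon}\big)}.$$
*For the first key-term set of Theorem 3, every vocabulary with $|\mathcal B|\le k$ satisfies*
$$\rho(\mathcal B)\ge c\sqrt{1+Sk^{-2/d-\epsilon}},$$
*even when $N=2$ and $b=1$.*

For fixed $d$, $b$ and $N$, the coefficient is thus bounded uniformly in $S$ once $k\ge S^{d/2+\epsilon}$. In the worst case it grows as a power of $S$ when $k\le S^{d/2-\epsilon}$.

## 5 Extension to MNL Questions

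The ConMNL algorithm of [21] offers a set $Q$ of at most $q$ spanner elements. The user picks $x\in Q\cup\{0\}$ with probability proportional to $e^{\theta^\top x}$. The Fisher information of this question is the covariance of the picked vector. Define $\lambda^{(q)}_{\mathcal B}(\theta)$ as in Section 3, using distributions over such questions.

Yang et al. suggest, from their experiments, that the spanner may be inadequate here. Our lower bound confirms this in the worst case.

**Theorem 5.** *For all $q\ge2$, $S\ge28$ and $k\ge1$ there is a key-term set $\mathcal K$ such that, for every vocabulary with $|\mathcal B|\le k$, some $\theta$ with $|\theta|\le S$ has*
$$\lambda^{(q)}_{\mathcal K}(\theta)\ge\frac1{3072d}\qquad\text{and}\qquad\lambda^{(q)}_{\mathcal B}(\theta)\le q\exp\big(-cSk^{-2/d-\epsilon}\big).$$

## 6 Conclusion

A fixed set of $d$ key-terms serves every user under linear feedback. Under logistic duels the corresponding number is $S^{d/2+o(1)}$, and we have found the cost of each smaller vocabulary in information and in regret.

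The sharp results hold for fixed $d$ and $\lambda_0$, and the regret statements concern long horizons. Three questions remain open: whether the $o(1)$ can be removed, whether the same exponent holds uniformly as $\lambda_0\to0$, and whether Theorem 5 has a matching upper bound.

## References

[1] P. Agarwal, S. Har-Peled, K. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.

[2] N. Alon, G. Brightwell, H. Kierstead, A. Kostochka, P. Winkler. Dominating sets in $k$-majority tournaments. *J. Combin. Theory B*, 2006.

[3] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. *STOC*, 2004.

[4] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

[5] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.

[6] L. Chen, H. Siedentop. Positivity of $|p|^a|q|^b+|q|^b|p|^a$. *J. Funct. Anal.*, 2013.

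[7] A. Cohen, C. Pohoata, D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 2025.

[8] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

[9] Z. Dvir, G. Hu. Matching-vector families and LDCs over large modulo. *RANDOM*, 2013.

[10] L. Guth, N. Solomon, H. Wang. Incidence estimates for well spaced tubes. *GAFA*, 2019.

[11] D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[12] E. Hazan, Z. Karnin. Volumetric spanners. *JMLR*, 2016.

[13] Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

[14] Z. Li, M. Liu, J. Lui. FedConPE: Efficient federated conversational bandits with heterogeneous clients. arXiv:2405.02881.

[15] M. Liu, Z. Li, X. Dai, J. Lui. Leveraging the power of conversations. *KDD*, 2025.

[16] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

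[17] A. Munteanu, C. Schwiegelshohn, C. Sohler, D. Woodruff. On coresets for logistic regression. *NeurIPS*, 2018.

[18] C. Pohoata. The sharp exponent for the minimal distance problem. Preprint, 2026.

[19] I. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 1938.

[20] Z. Wang, X. Liu, S. Li, J. Lui. Efficient explorative key-term selection strategies for conversational contextual bandits. *AAAI*, 2023.

[21] S. Yang, H. Yuan, X. Zhang, M. Wang, H. Zhang, H. Wang. Conversational dueling bandits in generalized linear models. *KDD*, 2024.

[22] X. Zhang, H. Xie, H. Li, J. Lui. Conversational contextual bandit: Algorithm and application. *WWW*, 2020.

[23] Y. Zou, Q. Zeng, J. Zuo. Conversational generalized linear bandits with hybrid feedback. arXiv:2610.35262.

## A Proofs for the Incidence Theorem

We first record two facts.

**Finiteness.** For $\delta\le1$, cover the bounded flags by $C\delta^{-2m-1}$ cells of diameter $\delta/3$. Within a cell, $|\sigma_{ij}|<\delta$. Suppose a cell held $m+3$ members of a matching. By (1), their $h_i$ are positive and the matrix with entries $(\sigma_{ij}+h_i)/h_i$ is strictly diagonally dominant. But its rows are affine functions of points in $\mathbb R^{m+1}$, so its rank is at most $m+2$. Hence $M(\delta)\le C\delta^{-2m-1}$. This proves Theorem 1 when $m=0$.

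**Boxes.** Take any flag $(p_0,w_0,y_0)$ and radii $u_1,u_2>0$, and put $r=u_1u_2$. The members with
$$|p_j-p_0|\le u_1,\qquad|w_j-w_0|\le u_2,\qquad|y_j-\ell_0(p_j)|\le r$$
form a *box of scale $r$*. The map
$$(p,w,y,h)\mapsto\Big(\frac{p-p_0}{u_1},\frac{w-w_0}{u_2},\frac{y-\ell_0(p)}r,\frac hr\Big)$$
divides every $\sigma_{ij}$ by $r$. It turns a box of a $\delta$-matching into a $(\delta/r)$-matching.

### Proof of Lemma 1

*Step 1: a positive kernel.* Put $\gamma=\min\{\alpha,2\}$ and $\beta=\alpha-\gamma$. For $x,p\in\mathbb R^m$ let
$$K_1(x,p)=|x\wedge p|^{-\beta}|x|^{-\gamma}|p|^{-\gamma}.$$
Here $|x\wedge p|$ is the area of the parallelogram, and this factor is absent when $\beta=0$. Since $|x\wedge(x-x')|=|x'\wedge(x-x')|=|x\wedge x'|$,
$$K(x,x'):=K_1(x,x-x')+K_1(x',x-x')=\frac{(|x||x'|)^{-\alpha}}{(1-\chi_1^2)^{\beta/2}(1-\chi_2)},$$
where
$$\chi_1=\frac{x^\top x'}{|x||x'|},\qquad\chi_2=\frac{|x|^\gamma+|x'|^\gamma-|x-x'|^\gamma}{|x|^\gamma+|x'|^\gamma}.$$

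The numerator of $\chi_2$ is a positive semidefinite (PSD) kernel for $0<\gamma\le2$ [19]. So is the reciprocal of its denominator, because $1/(a+a')=\int_0^\infty e^{-ta}e^{-ta'}dt$. Thus $\chi_1$ and $\chi_2$ are PSD with unit diagonal.

For $0<t<1$, let $K^{(t)}$ be $K$ with $\chi_1^2$ and $\chi_2$ multiplied by $t$. Expanding in power series and applying the Schur product theorem shows that $K^{(t)}-(|x||x'|)^{-\alpha}$ is PSD. Also $0\le K^{(t)}\le2K$.

*Step 2: its Fourier transform.* We claim that the Fourier transform of $K_1(\cdot,p)$ is an even function $\Psi(\xi,p)$, homogeneous of degree $-\alpha$ in $\xi$, with
$$0\le\Psi(\xi,p)\le C(|\xi||p|)^{-\alpha}.\tag{2}$$
Write $K_1=|p|^{-\alpha}|x_\perp|^{-\beta}|x|^{-\gamma}$, where $x_\perp$ is the component orthogonal to $p$. Each negative power is a positive mixture of Gaussians, so we may transform term by term. For $m\le4$ the result is a constant times $(|\xi||p|)^{-\alpha}$. For $m\ge5$ we have $\gamma=2$, and the result is
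$$\Psi(\xi,p)=C|p|^{-\alpha}\int_{p^\perp}|\zeta|^{\beta-m+1}|\xi-\zeta|^{2-m}\,d\zeta .$$
The integral is homogeneous of degree $\beta+2-m=-\alpha$. It is uniformly bounded on $|\xi|=1$: both singularities have order less than $\dim p^\perp=m-1$, and it converges at infinity because $\beta<m-2$. This proves (2).

*Step 3: positivity at each frequency.* Choose a flag uniformly from the family. Perturb $p$ and $w$ by independent uniform vectors in the ball of radius $\eta$, keeping $y$. Let $(p,w,y)$ and $(p',w',y')$ be independent copies of the result, with affine functions $\ell,\ell'$. Put $\sigma=y'-\ell(p')$. Since $\alpha<m$, the variable $(|p-p'||w-w'|)^{-\alpha}$ is integrable.

Fix $\omega\ne0$ and $\varepsilon>0$. Step 1 gives the following inequality for $K^{(t)}$, and dominated convergence gives it for $K$:
$$\mathbb E\int e^{-\varepsilon|z|^2}e^{\mathrm i\omega(\ell(z)-\ell'(z))}K(z-p,z-p')\,dz\ \ge\int e^{-\varepsilon|z|^2}\Big|\mathbb E\frac{e^{\mathrm i\omega\ell(z)}}{|z-p|^{\alpha}}\Big|^2dz.\tag{3}$$
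The two summands of $K$ contribute complex conjugates, as one sees by swapping the copies. In the second summand substitute $x=z-p'$, so that
$$\ell(z)-\ell'(z)=-\sigma+(w-w')^\top x .$$
With an independent $\zeta\sim\mathcal N(0,2\varepsilon I)$, the left side of (3) becomes
$$2\operatorname{Re}\mathbb E\Big[e^{-\mathrm i\omega\sigma}e^{\mathrm i\zeta^\top p'}\Psi\big(\omega(w-w')+\zeta,\ p-p'\big)\Big].$$
As $\varepsilon\to0$, the average over $\zeta$ converges at every Lebesgue point of $\Psi(\cdot,p-p')$, hence almost surely. It is dominated, by (2) and the bound $\mathbb E|\xi+\zeta|^{-\alpha}\le C|\xi|^{-\alpha}$. The limit is $2|\omega|^{-\alpha}J(\omega)$, where
$$J(\omega)=\mathbb E\big[\cos(\omega\sigma)\Psi(w-w',p-p')\big].$$

So $J(\omega)\ge0$. For $|z|\le1$ we have $|\ell(z)|\le7$ and $|z-p|\le3$. Taking real parts on the right of (3) therefore gives $J(\omega)\ge c|\omega|^\alpha$ when $|\omega|\le1/7$.

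*Step 4: summing frequencies.* The Fourier transform of $\eta^{-1}(1-|\sigma|/\eta)_+$ is nonnegative, integrable, and at least $1/2$ on $[-1/7,1/7]$. Integrating $J$ against it and using (2), we get
$$\mathbb E\big[\mathbf 1(|\sigma|\le\eta)(|p-p'||w-w'|)^{-\alpha}\big]\ge c\eta .$$
Condition on the chosen indices $i,j$. The perturbation changes $\sigma_{ij}$ by at most $6\eta$. Also $\mathbb E|p-p'|^{-\alpha}\le C\max\{|p_i-p_j|,\eta\}^{-\alpha}$, and the same holds independently for $w$. The lemma follows. ∎

### Proof of Lemma 2

Let $E(\omega)=\sum_{i,j}e^{\mathrm i\omega\sigma_{ij}}$. For $X\ge4$ put $M_X=M(\delta X/4)$. We first show that
$$\int_X^{2X}|E(\omega)|\,d\omega\le CnX^{\alpha+1}M_X.\tag{4}$$

A ball of radius $1/X$ contains at most $M_X$ of the points $(p_j,y_j)$, counted with multiplicity. Indeed, the corresponding flags lie in a box with radii $(2/X,2)$ around any one of them. The same bound holds for the vectors $(w_j,c_j)$, using radii $(2,2/X)$ and the identity $\sigma_{ij}=c_j-c_i+(w_j-w_i)^\top p_j$.

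Let $\varphi$ be a smooth even probability density supported in the unit ball of $\mathbb R^m$. Then $\hat\varphi(p)=\int\cos(\xi^\top p)\varphi(\xi)d\xi\ge1/2$ for $|p|\le1$. Since $\sigma_{ij}=y_j-w_i^\top p_j-c_i$, we have $E(\omega)=\int UV\,d\xi$, where
$$U(\xi,\omega)=\sum_j\frac{e^{\mathrm i(\omega y_j-\xi^\top p_j)}}{\hat\varphi(p_j)},\qquad V(\xi,\omega)=\sum_ie^{-\mathrm i\omega c_i}\varphi(\xi-\omega w_i).$$

For $\omega\in[X,2X]$, the function $V$ vanishes unless $|\xi|\le3X$. Majorize this region by a Gaussian of width $X$ and expand the square. On the region,
$$\iint|U|^2\le CX^{m+1}\sum_{j,j'}e^{-X^2|(p_j,y_j)-(p_{j'},y_{j'})|^2/4}\le CX^{m+1}nM_X .$$

Next take a smooth $\chi\ge\mathbf 1_{[1,2]}$ supported in $[1/2,3]$. Then
$$\iint\chi(\omega/X)|V|^2=\sum_{i,i'}\int\chi(\omega/X)e^{-\mathrm i\omega(c_i-c_{i'})}(\varphi*\varphi)\big(\omega(w_i-w_{i'})\big)\,d\omega .$$
A term vanishes unless $|w_i-w_{i'}|\le4/X$. In that case, two integrations by parts bound it by $CX(1+X|c_i-c_{i'}|)^{-2}$. The sum is thus at most $CXnM_X$, and Cauchy–Schwarz gives (4).

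By (1), no $\sigma_{ij}$ lies in $(0,\delta)$. Let $\phi_1$ be a smooth probability density supported in $(0,1)$, and let $\phi_2$ be the standard Gaussian density. Their transforms agree at zero and decay rapidly, so
$$\begin{aligned}\frac{\#\{|\sigma_{ij}|\le\eta\}}\eta&\le C\sum_{i,j}\Big(\frac{\phi_2(\sigma_{ij}/\eta)}\eta-\frac{\phi_1(\sigma_{ij}/\delta)}\delta\Big)\\&\le C\int_0^\infty\min\{\eta\omega,\,1,\,(\delta\omega)^{-m-2}\}\,|E(\omega)|\,d\omega .\end{aligned}$$
We split the integral into $[0,4]$ and dyadic intervals $[X,2X]$.

- The interval $[0,4]$ contributes at most $C\eta n^2\le C\eta nA\delta^{-s}$.
- By (4), the intervals with $X\le4/\delta$ contribute at most $CnA\delta^{-s}\sum_X\min\{\eta X,1\}X^{-\epsilon}\le CnA\delta^{-s}\eta^\epsilon$.
- For $X>4/\delta$ we have $M_X\le M(1)\le A$. These intervals contribute at most $CnA\delta^{-\alpha-1}\le CnA\delta^{-s}\eta^\epsilon$. ∎

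### Proof of Theorem 1

Let $m\ge1$ and $s=d/2+\epsilon$. Fix $\delta_0\in(0,1)$ and put $A=\sup_{\delta_0\le\delta\le1}\delta^sM(\delta)$, which is finite. Let $\eta\le1/8$ be a power of two, to be chosen. Take a $\delta$-matching of size $n$ with $\delta_0\le\delta\le\eta^2$.

For powers of two $u_1,u_2\in[\eta,2]$, put $r=u_1u_2$. Let $P(u_1,u_2)$ count the pairs with $|p_i-p_j|\le u_1$, $|w_i-w_j|\le u_2$ and $|\sigma_{ij}|\le7\eta$. We claim that
$$P(u_1,u_2)\le CnA\delta^{-s}\eta^{1+\epsilon}r^\alpha.\tag{5}$$

*Case $r\ge1/16$.* Apply Lemma 2 to the whole matching.

*Case $\eta\le r<1/16$.* Use boxes with radii $(4u_1,4u_2)$. Let $p_0$ range over a maximal $u_1$-separated subset of $\mathbb R^m$, let $w_0$ range over a maximal $u_2$-separated subset, and let $y_0$ range over $r\mathbb Z$. Each flag lies in at most $C$ boxes.

Each counted pair lies in a common box. To see this, choose the center with $|p_i-p_0|\le u_1$, $|w_i-w_0|\le u_2$ and $|y_i-\ell_0(p_i)|\le r$. The heights of points $j$ and $i$ above $\ell_0$ differ by $|\sigma_{ij}+(w_i-w_0)^\top(p_j-p_i)|\le8r$.

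Now rescale each box and apply Lemma 2 with parameters $\delta/(16r)$ and $7\eta/(16r)$. Summing over the boxes gives (5), since $s-1-\epsilon=\alpha$.

*Case $r<\eta$.* Here $r\ge\eta^2\ge\delta$. The partners of a fixed $i$ lie in $C\eta/r$ boxes of scale $r$, centered at vertical translates of flag $i$. Each box holds at most $A(r/\delta)^s$ flags. This gives (5), since $r^\epsilon\le\eta^\epsilon$.

Lemma 1 and (5) now yield
$$cn^2\eta\le C\sum_{u_1,u_2}\frac{P(u_1,u_2)}{(u_1u_2)^{\alpha}}\le CnA\delta^{-s}\eta^{1+\epsilon}\log^2(1/\eta).$$
For $\eta$ small in terms of $d$ and $\epsilon$ alone, this says $\delta^sn\le A/2$. For $\eta^2\le\delta\le1$ we have $\delta^sM(\delta)\le M(\eta^2)$. Hence $A\le\max\{A/2,M(\eta^2)\}$, so $A\le M(\eta^2)$ for every $\delta_0$. ∎

## B Proofs for the Spanner Bounds

### Proof of Lemma 3

We first prove an affine statement. Every finite $P\subset[-1,1]^{m+1}$ has a subset of size at most $C\delta^{-d/2-\epsilon}$ that meets the *range*
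$$\Big\{x'\in P:\ |f(x')-f(x)|<\delta,\ \ |f(x')|\ge\frac{|f(x)|}{m+3}\Big\}\tag{6}$$
for every $x\in P$ and every affine $f$ with $|\nabla f|\le1$. The argument follows the domination method of [2].

Call $(x,f)$ a *test*. Keep one test for each of the finitely many pairs of a point and a range that occur. Call two tests adjacent if the point of one lies in the range of the other. Every test is adjacent to itself.

Consider two or more pairwise nonadjacent tests $(x_i,f_i)$. No $f_i$ is constant. Group them by the coordinate in which $f_i$ has its largest partial derivative in absolute value. Within a group, call that coordinate $y$ and that derivative $a_i$. Then
$$f_i(x_j)=a_i(\sigma_{ij}+h_i),\qquad h_i=f_i(x_i)/a_i,$$
for flags with $|p_i|,|w_i|\le\sqrt m$ and $|y_i|\le1$.

Split each group by the sign of $h_i$, and negate $(w,y,h)$ in the negative part. Since $|a_i|\le1$, nonadjacency gives (1). After rescaling, each part is a $\delta/(m+1)$-matching. So the independence number of the graph is at most $M'=2(m+1)M(\delta/(m+1))$.

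By the Motzkin–Straus theorem [16], two independent draws from any distribution on the tests are adjacent with probability at least $1/M'$. Hence some point lies in ranges of total probability at least $1/(2M')$. The minimax theorem then gives a distribution on $P$ under which every range has mass at least $1/(2M')$.

The ranges are Boolean combinations of four halfspaces, so their VC dimension is at most $C$. The $\varepsilon$-net theorem [11] states that, in bounded VC dimension, $O(\varepsilon^{-1}\log(2/\varepsilon))$ points meet all ranges of mass at least $\varepsilon$. Theorem 1 now proves the affine statement. Logarithms are absorbed, here and below, by starting from a smaller $\epsilon$.

Return to $Z$. For the vectors with $\|z\|_\infty\le\delta$, keep a maximum-volume basis of their span. By Cramer's rule, each of them is a combination of the basis with coefficients in $[-1,1]$. Some basis vector therefore has $|v^\top z|/d\le|v^\top z'|\le\sqrt d\,\delta$.

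Split the other vectors into $C\log(4/\delta)$ classes, by the index $l$ of the largest absolute coordinate and the dyadic size of $|z_l|$. In each class, the points $z/z_l$ lie in a copy of $[-1,1]^{d-1}$, on which $x\mapsto v^\top x$ is affine with gradient at most 1. Apply (6), and multiply by $|z_l'|$, which is at most 2 and within a factor 2 of $|z_l|$. This gives
$$\frac{|v^\top z|}{2(d+1)}\le|v^\top z'|\le2|v^\top z|+2\delta .\qquad∎$$

### Proof of Theorem 2

Put $G=(I+\theta\theta^\top)^{1/2}$, so that $\|v\|_\theta=|G^{-1}v|$ and $\det G=\|G\|$. Let $\psi(z)=\sqrt{\mu'(\theta^\top z)}\,Gz$. With $t=\theta^\top z$, we have $|\psi(z)|^2=\mu'(t)(|z|^2+t^2)\le2$. Define
$$D_{\mathcal B}(\theta)=\max_{z_1,\dots,z_d\in\mathcal B-\mathcal B}\det\big(\psi(z_1),\dots,\psi(z_d)\big)^2 .$$
Then
$$\lambda_{\mathcal B}(\theta)^d\le D_{\mathcal B}(\theta)\le(2d)^d\lambda_{\mathcal B}(\theta).\tag{7}$$
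The left inequality is the Cauchy–Binet formula for $\det(GF_\theta(\pi)G)$. For the right one, use the uniform design on a maximizing tuple, whose squared singular values are all at most $2d$.

Build $\mathcal B$ as in Section 4.1.2. Its size is at most $C\delta^{-d/2-\epsilon}$, so for $k\ge C$ we may take $\delta\le Ck^{-2/d+\epsilon}$. Put $g=1+S\delta$ and fix $\theta\in\Theta_{\mathcal K}$.

*A good basis in $\mathcal K-\mathcal K$.* Let $z_1,\dots,z_d$ attain $D_{\mathcal K}(\theta)\ge\lambda_0^d$. Hadamard's inequality gives $|\psi(z_l)|\ge c$, and hence $|\theta^\top z_l|\le C$. So the vectors $Gz_l$ have norm at most $C$ and determinant at least $c$ in absolute value. It follows that every unit vector $v$ satisfies
$$\max_l|v^\top z_l|\ge c|G^{-1}v|\ge c/\|G\|.\tag{8}$$

Let $Y$ be the matrix with rows $z_l^\top$. From $|Y\theta|\le C$ and $\|Y\|\le C$ we get $\|G\|\le C\|Y^{-1}\|$. The adjugate of $Y$ therefore has norm $|\det Y|\,\|Y^{-1}\|\ge c$. So some $d-1$ rows, say $z_1,\dots,z_{d-1}$, span volume at least $c$. The constants so far do not involve $\tau$.

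*The first $d-1$ substitutes.* Apply Lemma 3 in the direction of $\theta$, or in any direction if $\theta=0$. For $l<d$ it gives $z_l'\in\mathcal B-\mathcal B$ in the cell of $z_l$, with $|\theta^\top z_l'|\le Cg$. For small $\tau$, these vectors still span volume at least $c$. Let $v$ be their unit normal, and write $\theta=av+\theta'$ with $\theta'\perp v$. The volume bound gives $|\theta'|\le Cg$.

*The last substitute.* Let $z$ attain the maximum in (8). Then $|a||v^\top z|\le|\theta^\top z|+2|\theta'|\le Cg$. Apply Lemma 3 to $z$ in direction $v$. The resulting $z_d'$ satisfies $|v^\top z_d'|\ge c/\|G\|$ and
$$|\theta^\top z_d'|\le|a|\big(2|v^\top z|+d\delta\big)+2|\theta'|\le Cg .$$

Thus $\|G\|\,|\det(z_1',\dots,z_d')|\ge c$, and every $\mu'(\theta^\top z_l')$ is at least $e^{-Cg}$. So $D_{\mathcal B}(\theta)\ge e^{-Cg}$, and (7) finishes the proof. ∎

### Proof of Lemma 4

Let $\mathcal O$ be the ring of integers of a totally real number field of degree $\nu\ge2$. Such fields have arbitrarily large degree: take $\mathbb Q(\cos(2\pi/P))$ for a large prime $P$.

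For $H\ge1$, take all pairs $(p,a)\in\mathcal O^m\times\mathcal O$ such that:

- all conjugates of the coordinates of $p$ have absolute value at most $H$;
- $a$ has trace zero, and all its conjugates have absolute value at most $H^2$.

Counting lattice points gives at least $c_\nu H^{\nu m+2(\nu-1)}=c_\nu H^{\nu d-2}$ pairs.

Under one fixed real embedding, assign to $(p,a)$ the flag $(p,2p,p^\top p+a)$. Then
$$\sigma_{ij}=(p_j-p_i)^\top(p_j-p_i)+a_j-a_i\in\mathcal O .$$
If $p_i\ne p_j$, this number has positive trace. If $p_i=p_j$ and $i\ne j$, it equals $a_j-a_i\ne0$. In both cases its field norm is a nonzero integer. Its conjugates are at most $(4m+2)H^2$ in absolute value, so $|\sigma_{ij}|\ge((4m+2)H^2)^{1-\nu}$.

Rescaling with $u_1=u_2=2\sqrt{m+1}\,H$ gives a strict matching with $\delta=c_\nu'H^{-2\nu}$. Choose $\nu$ with $2\nu/(\nu d-2)\le2/d+\epsilon$, and then choose $H$ to obtain at least $n$ flags. ∎

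### Proof of Theorem 3

Take a strict $\delta$-matching of size $k+1$, with $\delta\le1$. Put $\Lambda=S/28\ge1$ and $g=\Lambda\delta$. In $\mathbb R^m\times\mathbb R\times\mathbb R$, let $\mathcal K$ consist of:

- the *ordinary terms* $x_j=\frac18(p_j,y_j,0)$;
- the *anchor* $\frac18(0,0,1)$;
- the *helpers* $\frac18(0,6,0)$, $\frac18(0,6+1/\Lambda,0)$, and $\frac18(e_l,6+w_{jl},0)$ for all $j$ and all $l\le m$.

All of these lie in the unit ball. A vocabulary of size at most $k$ omits some $x_i$. For $|\zeta|\le1$ let
$$\theta_\zeta=8\,(-\Lambda w_i,\ \Lambda,\ \Lambda c_i+\zeta).$$
Since $|c_i|\le2$, we have $|\theta_\zeta|\le8\sqrt{11}\,\Lambda\le S$.

*These users are well served.* The set $\mathcal K-\mathcal K$ contains
$$z_l=\tfrac18(e_l,w_{il},0)\ \ (l\le m),\qquad z_{d-1}=\tfrac18(0,1/\Lambda,0),\qquad z_d=\tfrac18(p_i,y_i,-1).$$
Their utility gaps are $0$, $1$ and $-\zeta$, so each has $\mu'\ge1/6$. Write any $v$ as $a\theta_\zeta+(v_1,0,v_2)$. Then
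$$v^\top z_l=\frac{v_{1l}}8,\qquad v^\top z_{d-1}=a,\qquad v^\top z_d=-a\zeta+\frac{v_1^\top p_i-v_2}8 .$$
Hence $\|v\|_{\theta_\zeta}^2\le a^2+|v_1|^2+v_2^2\le256\sum_{l\le d}(v^\top z_l)^2$. The uniform design gives $\lambda_{\mathcal K}(\theta_\zeta)\ge1/(1536d)$.

*The vocabulary fails them.* The utility of $\frac18(p,y,0)$ minus that of the anchor is $\Lambda(y-\ell_i(p))-\zeta$. This equals $\Lambda\sigma_{ij}-\zeta$ for $x_j$, and is at least $2\Lambda-1$ for a helper. So every duel in $\mathcal B$ between the anchor and another term has
$$\mu'(\theta_\zeta^\top z)\le e^{1-g}.\tag{9}$$
All other duels have last coordinate zero. Thus $e_d^\top F_{\theta_\zeta}(\pi)e_d\le e^{1-g}/64$ for every design on $\mathcal B$.

The last coordinate of $\theta_\zeta$ is at most three times the previous one in absolute value, so $\|e_d\|_{\theta_\zeta}^2\ge1/10$. Therefore $\lambda_{\mathcal B}(\theta_\zeta)\le e^{-g}$.

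Lemma 4 gives the first bound. For the second, put $\delta=\frac14(k+1)^{-2/m}$. By a volume argument, the ball of radius $1/2$ in $\mathbb R^m$ contains $k+1$ points that are $\sqrt\delta$-separated. Their flags $(p,2p,|p|^2)$ have $\sigma_{ij}=|p_i-p_j|^2\ge\delta$. ∎

## C Proofs for the Regret Bounds

### Proof of Theorem 4, upper bound

Let $\lambda=\inf_{\theta\in\Theta_{\mathcal K}}\lambda_{\mathcal B}(\theta)$. By Theorem 2, it suffices to show that $\rho(\mathcal B)\le C\sqrt{N\log(2/(b\lambda))}$.

Work in epochs $(n,2n]$, with $n$ a power of two. In this proof, $O(\cdot)$ and "large $n$" may depend on $\mathcal B$, $S$, $b$ and $\lambda$, but not on $\theta$ or the pools. The early epochs cost $O(1)$, so assume that $n$ is large.

*Estimation.* Use the questions of rounds $(n/2,n]$ in two passes. A pass takes a basis $z_1,\dots,z_d$ in $\mathcal B-\mathcal B$ and asks each duel $n_1=\lfloor bn/(6d)\rfloor$ times. It lets $\hat t_l$ be the logit of the observed frequency, clipped to an interval, and solves $z_l^\top\vartheta=\hat t_l$ for $\vartheta$.

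The first pass uses a fixed basis and the interval $[-2S,2S]$. By Hoeffding's inequality, its output satisfies $|\tilde\theta-\theta|\le1/2$, except with probability exponentially small in $n$. The exception costs $O(1)$, so condition on such a $\tilde\theta$. The norms $\|\cdot\|_\theta$ and $\|\cdot\|_{\tilde\theta}$ then agree within a factor 2.

The second pass uses a basis attaining $D_{\mathcal B}(\tilde\theta)$ and the intervals $z_l^\top\tilde\theta\pm1$. Call its output $\hat\theta$, and put $t_l=z_l^\top\theta$. Since $\log\mu'$ is 1-Lipschitz, this basis attains $D_{\mathcal B}(\theta)$ within a factor $e^{2d}$. As in (7),
$$\sum_l\mu'(t_l)(z_l^\top v)^2\ge c\lambda^d\|v\|_\theta^2\quad\text{for all }v .$$
An observed frequency has variance $\mu'(t_l)/n_1$, so clipping gives $\mathbb E[\mu'(t_l)(\hat t_l-t_l)^2]\le C/n_1$. Hence $Y=\|\hat\theta-\theta\|_{\tilde\theta}$ satisfies
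$$\mathbb EY^2\le W/n,\qquad W=C/(b\lambda^d)\ge1 .$$
The event $Y>1/8$ has probability $O(1/n)$ and costs $O(1)$.

*Experts.* In the norm $\|\cdot\|_{\tilde\theta}$, take an $n^{-1/2}$-net of the ball of radius $W/\sqrt n$ around $\hat\theta$. It needs at most $(3W)^d$ points. Each point $\vartheta$ is an expert that recommends an arm maximizing $\vartheta^\top x$.

If $\|\vartheta-\theta\|_\theta\le1/2$, the utility gap of that arm is at most $4\|\vartheta-\theta\|_\theta$. Indeed, $\vartheta=(1+a)\theta+v$ with $|a|,|v|\le\|\vartheta-\theta\|_\theta$, and the gap is at most $2|v|/(1+a)$. So when $Y\le1/8$, all recommended arms have gap at most 2. The nearest expert has gap at most
$$\gamma_*=8\big(n^{-1/2}+(Y-W/\sqrt n)_+\big).$$
The inequality $(Y-r)_+\le Y^2/(4r)$ gives $\mathbb E\gamma_*\le10/\sqrt n$.

*Self-play.* EXP4 without mixing plays only recommended arms. Against adaptive losses in $[0,1]$, its expected regret over $n$ rounds to any one of $J$ experts is at most $\sqrt{2nN\log J}$ [5, Theorem 4.2].

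Draw $x_t$ and $x_t'$ independently from its distribution, and charge loss 1 when $x_t$ loses the duel. By symmetry, $x_t$ wins with probability $1/2$. If $x_t'$ has gap $\gamma_t\in[0,2]$, the nearest expert would win with probability at least
$$\mu(\gamma_t-\gamma_*)\ge\tfrac12+\gamma_t/6-\gamma_*/4 .$$
The expected regret of the epoch is $\mathbb E\sum_t\gamma_t$, which is therefore at most
$$6\sqrt{2nNd\log(3W)}+15\sqrt n+O(1).$$
Summing over epochs proves the claim. ∎

### Proof of Theorem 4, lower bound

Keep the notation of the proof of Theorem 3. Put $L=\max\{1,\lfloor g/4\rfloor\}$, $n=\lfloor T/L\rfloor$ and $\Delta=1/(5\sqrt n)$. Draw independent uniform signs $s_1,\dots,s_L$, and let
$$\zeta=\Delta\sum_{l\le L}s_l3^{L-l}.$$
For large $T$ we have $|\zeta|\le1$, so the user $\theta_\zeta$ lies in $\Theta_{\mathcal K}$. Let $\zeta_{<l}$ be the part of this sum with indices below $l$.

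Use $L$ stages of $n$ rounds. In stage $l$, the pool consists of two unit vectors with difference
$$z=\frac{3^{l-L}}8\big(0,\ -c_i-\zeta_{<l}/\Lambda,\ 1\big).$$
Then $\theta_\zeta^\top z=3^{l-L}(\zeta-\zeta_{<l})$. This has sign $s_l$ and absolute value at least $\Delta/2$.

Flip $s_l$ and compare the laws of the history through stage $l$. The pools of these stages do not change. The KL divergence between Bernoulli laws with logits $t,t'$ is at most $\frac12(t-t')^2\max_{[t,t']}\mu'$. So the arm duels contribute at most
$$\frac n8\sum_{l'\le l}\big(2\Delta3^{l'-l}\big)^2\le n\Delta^2 .$$
Only questions involving the anchor depend on $\zeta$. By (9), they contribute at most
$$\frac T2e^{1-g}\big(2\Delta3^{L-1}\big)^2\le4e\,L9^{L-1}e^{-g}\,n\Delta^2\le11n\Delta^2 .$$

The total divergence is below $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. Averaged over $s_l$, each round of stage $l$ thus costs at least $\Delta/8$. The expected regret is at least $Ln\Delta/8$. Since $L\ge(1+g)/9$,
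$$\rho(\mathcal B)\ge\frac{\sqrt L}{40}\ge\frac{\sqrt{1+g}}{120}.$$
Lemma 4 gives $g\ge cSk^{-2/d-\epsilon}$. ∎

## D Proof for MNL Questions

### Proof of Theorem 5

Translate the set of Theorem 3 so that the anchor is the origin, and let the outside option replace the anchor. The other terms remain in the unit ball. Take the user with $\zeta=0$.

The question $\{x_i\}$ is the duel $z_d$. Helpers have positive utility, so when two are offered, one of them is picked with probability at least $2/3$. By the law of total variance, this question has at least $2/3$ of the information of their duel. This gives the bound for $\mathcal K$.

Every term of $\mathcal B$ has utility at least $g$ in absolute value. Let $\pi_0$ be the probability of the outside option in a question from $\mathcal B$. If some offered term has positive utility, then $\pi_0\le e^{-g}$. Otherwise $1-\pi_0\le qe^{-g}$.

The last coordinate of the picked vector thus has variance $\pi_0(1-\pi_0)/64\le qe^{-g}/64$. Since $\|e_d\|_\theta^2\ge1/10$, we get $\lambda^{(q)}_{\mathcal B}(\theta)\le qe^{-g}$. ∎
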